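# The Communication Complexity of Decentralized Bilevel Optimization: A Tight Law in Both Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Decentralized bilevel algorithms exchange the upper-level variable $x\in\mathbb R^{d_x}$ and the lower-level variable $y\in\mathbb R^{d_y}$ in every iteration. Even with exact gradients, their best guarantees for reaching $\|\nabla F(x)\|^2\le\epsilon$ cost $O((d_x+d_y)/\epsilon)$ numbers per link. We show that this is not the true complexity. Under the standard assumptions, with arbitrary heterogeneity, the number of bits that a bottleneck link must carry is
$$\widetilde\Theta\left(\frac{d_x}{\epsilon}+d_y\min\left\{\frac1\epsilon,\ \frac{\sqrt{d_x}}{\epsilon^{3/4}}\right\}\right),$$
provided that $d_x$ and $1/\epsilon$ exceed a polylogarithmic threshold. The upper bound is attained on every network by an algorithm that predicts the lower-level solution and rarely communicates it. The lower bound holds for all randomized protocols, with unlimited local computation and no linear-span restriction. We also obtain the tight bound for every higher order of lower-level smoothness. With stochastic oracles, the same communication suffices together with $\widetilde O(\epsilon^{-1}+K^{-1}\epsilon^{-3/2})$ oracle calls on each of the $K$ workers.

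## 1 Introduction

Many bilevel problems in machine learning have few upper-level variables and many lower-level ones. Tuning regularization weights or data-mixture proportions for a large model is a typical case. When the data are spread over $K$ workers in a peer-to-peer network, the problem is
$$\min_{x\in\mathbb R^{d_x}}F(x):=\frac1K\sum_{k=1}^K f^{(k)}(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_y}}\frac1K\sum_{k=1}^K g^{(k)}(x,y).\tag{1.1}$$
A point with $\|\nabla F(x)\|^2\le\epsilon$ is called an $\epsilon$-accuracy solution.

Early methods for heterogeneous data communicated Jacobian or Hessian matrices [2, 3]. Later ones exchanged only vectors [4, 5]. Zhang, Thai, Wu and Gao [1] combined vector messages with variance reduction and removed the bounded-heterogeneity assumptions. They also asked how the extra communication needed for the hypergradient affects the complexity. These works give upper bounds, and they leave two difficulties open.

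**The lower-level dimension is paid in every iteration.** Under the standard assumptions, $F$ only has a Lipschitz gradient, so gradient methods take about $1/\epsilon$ steps. A single step can move $y^*(x)$ by as much as the hypergradient tolerates. It therefore seems necessary to communicate a $d_y$-dimensional vector at every step. This leads to the first question: *can the lower level be communicated much less often than the upper level?*

**Oracle lower bounds do not count bits.** A worker knows its own functions and may send any encoding of them. Bounds for gradient oracles or linear-span algorithms do not constrain such messages. This leads to the second question: *how many bits must any algorithm exchange to solve Eq. (1.1)?*

**Table 1.** Communication per link in the heterogeneous setting. Earlier bounds count real numbers, and ours count bits. The first four rows follow [1]. A dagger means that the dependence on the spectral gap $1-\lambda$ is suppressed.

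| Method | Local access | Communication |
|---|---|---|
| DSBO [2]† | stochastic | $\widetilde O(d_xd_y/\epsilon^2)$ |
| Gossip-DSBO [3] | stochastic | $\widetilde O((d_xd_y+d_y^2)/(K\epsilon^2))$ |
| MA-DSBO [4]† | stochastic | $\widetilde O((d_x+d_y)/\epsilon^2)$ |
| DSVRBGD [1], for $K\lesssim\epsilon^{-1/2}$ | stochastic | $O((d_x+d_y)/(K(1-\lambda)^4\epsilon^{3/2}))$ |
| SLDBO [5]† | exact | $O((d_x+d_y)/\epsilon)$ |
| **Theorems 1 and 3** | exact or stochastic | $\widetilde O(d_x/\epsilon+d_y\min\{\epsilon^{-1},\sqrt{d_x}\,\epsilon^{-3/4}\})$ |
| **Theorem 2**, busiest link of a ring | unrestricted | $\widetilde\Omega(d_x/\epsilon+d_y\min\{\epsilon^{-1},\sqrt{d_x}\,\epsilon^{-3/4}\})$ |

We answer both questions.

- We give an algorithm whose lower-level communication is $\widetilde O(d_y\sqrt{d_x}\,\epsilon^{-3/4})$ bits. It needs **no additional smoothness and no bound on heterogeneity**. The saving comes from sending a Jacobian matrix at long intervals.
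- We prove a **matching lower bound for arbitrary protocols**. Both the exponent $3/4$ and the factor $\sqrt{d_x}$ are therefore intrinsic.
- We prove both bounds for **every order of lower-level smoothness**. Under the stochastic assumptions of [1], we also match its sample complexity up to logarithms and remove the spectral-gap factor.

## 2 Related Works

### 2.1 Bilevel Optimization

The regularity of $F$ was established in [7]. The vector-based methods [1, 4, 5] track $y^*(x)$ and a Hessian-inverse-vector product. The snapshot method [6] skips derivative evaluations, but still exchanges all variables in each iteration.

Our algorithm draws on three classical ideas: predictor-corrector continuation [11], adjoint error correction [10], and the lazy Hessian schedule of Doikov, Chayti and Jaggi [8]. The last of these gives an analogous square-root dependence on dimension, and it has been applied to bilevel problems in [9]. Those methods take Newton-type steps and need the objective to have a Lipschitz Hessian. Here $F$ need not be twice differentiable.

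### 2.2 Lower Bounds for Distributed Optimization

Bit lower bounds for unrestricted optimization protocols go back to [12] and include [13]. Their convex bounds grow logarithmically in $1/\epsilon$. The many-round lower bounds in [14, 15] restrict the form of the algorithm.

In the query model, $\Omega(1/\epsilon)$ was proved in high dimension by [16]. It was recently obtained in logarithmic dimension [17] and in fixed dimension [18, 19]. Our hard potential uses a product coupling as in [16]. Like [17], it reuses registers on logarithmically many scales, and like [18], it has a time coordinate. We claim no new query bound for it. We need a version that can be divided between two parties.

To pass from queries to bits, we use the lifting theorem of [20]. Embedding lifted search problems in equilibrium and local-search problems is due to [21, 22].

## 3 Preliminaries

Fix an integer $p\ge1$ and constants $\mu>0$, $L\ge2\mu$ and $\Delta>0$. Multilinear maps carry the operator norm. We write $\nabla_1,\nabla_2$ for partial gradients and $D$ for the total derivative. A symbol without the superscript $(k)$ denotes the average over workers.

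**Assumption 1.** Each $g^{(k)}$ is twice continuously differentiable and $\mu$-strongly convex in $y$.

**Assumption 2.** Each $\nabla f^{(k)}$ is $L$-Lipschitz, and $\|\nabla_2f^{(k)}\|\le L$.

**Assumption 3.** Each $D^i\nabla_2g^{(k)}$ is $L$-Lipschitz in $(x,y)$, for $0\le i\le p$.

**Assumption 4.** $F(0)-\inf F\le\Delta$ and $\|y^*(0)\|\le\Delta$.

**Assumption 5.** The communication graph supports a symmetric doubly stochastic matrix $E$ whose second largest eigenvalue modulus is $\lambda<1$.

**Remark 1.** For $p=1$, Assumptions 1–3 are the full-gradient assumptions of [1], with their constants merged. Increasing $p$ places no further condition on the upper level.

**Protocols.** Worker $k$ knows $f^{(k)}$ and $g^{(k)}$ completely, has unlimited computing power, and sees shared random coins. In each round, workers send bit strings to their neighbors. The length of a message is determined by the coins and the earlier traffic on its link, so silence carries no free information. Worker 1 finally outputs $\hat x$. A protocol *solves* Eq. (1.1) if, on every instance satisfying Assumptions 1–4, it returns an $\epsilon$-accuracy solution with probability at least $2/3$. Costs are worst-case.

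**Notation.** Let $0<\epsilon\le1$ and $\Lambda=\log_2(4d_xd_y/\epsilon)$. Constants $c,C$ depend only on $p,\mu,L,\Delta$ and, in Theorem 3, on the noise level. A tilde hides powers of $\Lambda$ and $\log(2K)$. For $0<\delta\le1$, define
$$s_q(\delta)=\delta^{-q/(q+1)}d_x^{-q/2},\qquad s_*(\delta)=\max_{0\le q\le p}s_q(\delta)\in[1,1/\delta].$$
The complexity will turn out to be
$$\mathcal C_p=\frac1\epsilon\left(d_x+\frac{d_y}{s_*(\sqrt\epsilon)}\right)=\frac{d_x}{\epsilon}+d_y\min_{0\le q\le p}d_x^{q/2}\,\epsilon^{-\frac{q+2}{2q+2}}.\tag{3.1}$$

## 4 Decentralized Extrapolated Bilevel Gradient Descent

### 4.1 Estimation of the Hypergradient

The algorithms of [1] are driven by three local fields:
$$\mathcal G_F^{(k)}=\nabla_1f^{(k)}-\nabla^2_{12}g^{(k)}z,\qquad \mathcal G_g^{(k)}=\nabla_2g^{(k)},\qquad \mathcal G_h^{(k)}=\nabla^2_{22}g^{(k)}z-\nabla_2f^{(k)}.$$
Let $z^*(x)$ be the zero of $\mathcal G_h(x,y^*(x),\cdot)$. Then $\nabla F(x)=\mathcal G_F(x,y^*(x),z^*(x))$. The error of $\mathcal G_F$ is linear in $z-z^*(x)$, which would force frequent updates of $z$.

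We use the corrected estimator $\mathcal G_F-J^\top\mathcal G_h$, where $J$ approximates $Dy^*(x)$. Implicit differentiation gives $\nabla_{12}^2g=-(Dy^*)^\top\nabla^2_{22}g$ at $y=y^*(x)$. At that point,
$$\mathcal G_F-J^\top\mathcal G_h-\nabla F(x)=-\big(J-Dy^*(x)\big)^\top\,\nabla^2_{22}g\,\big(z-z^*(x)\big).\tag{4.1}$$
The two errors multiply, so both $J$ and $z$ may be stale. Once $J,y,z$ are common knowledge, the estimator is an average of local $d_x$-dimensional vectors.

The same matrix $J$ predicts the motion of $y^*(x)$. When $p>1$, higher derivatives predict the motion of $J$. They solve the linear systems obtained by differentiating $\nabla_2g(x,y^*(x))=0$ repeatedly:
$$\frac1K\sum_k\Big[\nabla^2_{22}g^{(k)}\,D^iy^*+P_i^{(k)}(x,y^*,Dy^*,\dots,D^{i-1}y^*)\Big]=0,\qquad 1\le i\le p.\tag{4.2}$$
Here $P_i^{(k)}$ collects the remaining chain-rule terms. For example, $P_1^{(k)}=(\nabla^2_{12}g^{(k)})^\top$.

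### 4.2 The Algorithm

The operation $\mathrm{Avg}$ gives every worker the same approximation of a network average, with error at most $\eta$ (Lemma 2). All workers therefore hold identical iterates. Let $\mathcal P$ be the projection onto $\{\|z\|\le L/\mu\}$, as in [1]. The variable $Y^i$ tracks $D^iy^*(x_t)$. In particular, $Y^0$ is the lower-level iterate.

**Algorithm 1 (DEBGD).** Let $q$ attain the maximum in $s_*(\sqrt\epsilon)$. Set
$$\eta=c\sqrt\epsilon,\quad s=\lfloor s_*(\sqrt\epsilon)\rfloor,\quad n_i=sd_x^i,\quad T=\lceil\eta^{-2}\rceil,\quad I=\lceil(L/\mu)\ln(1/\eta)\rceil.$$
Initialize $x_0,z,Y^0,\dots,Y^{q+1}$ to zero. For $t=0,\dots,T-1$:

1. **Refresh $y$ and $z$.** If $n_0\mid t$, repeat $I$ times
$$Y^0\leftarrow Y^0-L^{-1}\mathrm{Avg}\big[\mathcal G_g^{(k)}(x_t,Y^0)\big],$$
and then repeat $I$ times
$$z\leftarrow\mathcal P\big(z-L^{-1}\mathrm{Avg}\big[\mathcal G_h^{(k)}(x_t,Y^0,z)\big]\big).$$
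2. **Refresh the derivatives.** For $i=1,\dots,q$ in order, if $n_i\mid t$, set $Y^i=0$ and repeat $I$ times
$$Y^i\leftarrow Y^i-L^{-1}\mathrm{Avg}\big[\nabla^2_{22}g^{(k)}(x_t,Y^0)Y^i+P_i^{(k)}(x_t,Y^0,\dots,Y^{i-1})\big].$$
3. **Estimate the hypergradient.** Set $u_t=\mathrm{Avg}[\mathcal G_F^{(k)}-(Y^1)^\top\mathcal G_h^{(k)}]$, evaluated at $(x_t,Y^0,z)$.
4. **Move and extrapolate.** Set $x_{t+1}=x_t-\eta u_t/\|u_t\|$, with $0/0=0$. Simultaneously for $0\le i\le q$, set $Y^i\leftarrow Y^i+Y^{i+1}[x_{t+1}-x_t]$.

Return an iterate $x_t$ with the smallest $\|u_t\|$.

**Key Features.** Step 4 needs no communication, and Step 3 sends $d_x$ numbers. The tensor $Y^i$ has $d_yd_x^i$ entries and is refreshed once in $sd_x^i$ iterations. Every order thus has the same amortized cost $\widetilde O(d_y/s)$. For $p=1$, only gradients and Hessian- or Jacobian-vector products are used.

## 5 Complexity Analysis

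### 5.1 Communication Complexity

**Theorem 1 (upper bound).** Under Assumptions 1–5, Algorithm 1 with a sufficiently small constant $c$ returns an $\epsilon$-accuracy solution. It sends $\widetilde O(\mathcal C_p)$ bits over each link and uses $\widetilde O\big(1/(\epsilon\sqrt{1-\lambda})\big)$ rounds.

**Theorem 2 (lower bound).** There is a constant $C_0$ such that the following holds whenever $\min\{d_x,1/\epsilon\}\ge\Lambda^{C_0}$. Take any network and any cut with at least $K/3$ workers on each side. Every protocol that solves Eq. (1.1) sends $\Omega(\mathcal C_p/\Lambda^{C_0})$ bits across the cut in the worst case. This remains true if $\nabla^2_{22}g^{(k)}\equiv\mu \mathbf I$ for all $k$.

Paths and rings have such a cut with at most two links, which gives the following corollary.

**Corollary 1.** In the range of Theorem 2, on a path or ring with $K\ge2$ workers, the optimal load of the busiest link is $\widetilde\Theta(\mathcal C_p)$ bits. Under the standard assumptions it is
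$$\widetilde\Theta\big(d_x\epsilon^{-1}+d_y\min\{\epsilon^{-1},\sqrt{d_x}\,\epsilon^{-3/4}\}\big).$$

**Remark 2.** For $p=1$, the familiar bound $(d_x+d_y)/\epsilon$ is optimal exactly when $d_x\gtrsim\min\{d_y,\epsilon^{-1/2}\}$, up to logarithms. The lower level adds nothing to the order of the cost when $d_y\lesssim\max\{d_x,\sqrt{d_x}\,\epsilon^{-1/4}\}$.

**Remark 3.** The hard instances have a known scalar Hessian, while Theorem 1 allows arbitrary heterogeneous Hessians. At a fixed condition number, inverting the global Hessian therefore affects the worst-case bit complexity by at most polylogarithmic factors.

For the stochastic setting we use the oracle assumptions of [1].

**Assumption 6.** The sample functions $f^{(k)}(\cdot;\xi)$ and $g^{(k)}(\cdot;\zeta)$ satisfy Assumptions 1–3 with $p=1$. Their derivatives are unbiased, and $\nabla f^{(k)}(\cdot;\xi)$ and $\nabla_2g^{(k)}(\cdot;\zeta)$ have variance at most $\sigma^2$. One oracle call evaluates a gradient, a Hessian-vector product or a Jacobian-vector product of one sample. Samples may be reused.

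**Theorem 3 (stochastic oracles).** Let $p=1$. Under Assumptions 1–6, a stochastic version of Algorithm 1 achieves $\mathbb E\|\nabla F(\hat x)\|^2\le\epsilon$ with the bit and round bounds of Theorem 1. Each worker makes $\widetilde O(\epsilon^{-1}+K^{-1}\epsilon^{-3/2})$ oracle calls.

### 5.2 Key Challenges and Novelties

**The exponent comes from balancing two refresh costs.** Let $p=1$. Suppose that $y$ and $z$ are refreshed after $x$ travels a distance $r_0$, and $J$ after a distance $r_1$. The prediction error in $y$ and the error in Eq. (4.1) are both $O(r_0r_1)$, so we need $r_0r_1\lesssim\sqrt\epsilon$. The two costs balance at $r_1=d_xr_0$. The path has length $O(\epsilon^{-1/2})$, which gives $\sqrt{d_x}\,\epsilon^{-3/4}$ refreshes of $y$.

**The lower bound must defeat every form of prediction.** We place $\widetilde\Omega(\sqrt{d_x}\,\epsilon^{-3/4})$ checkpoints along a hidden descent path. At each checkpoint, $y^*(x)$ encodes $\Omega(d_y)$ new bits that are needed to continue. A smooth map cannot carry this much information along a straight line. We therefore displace successive checkpoints in orthogonal directions, so that each reads a different column of a slowly changing Jacobian. Random masks keep the operator norm of this Jacobian small, whatever the messages are.

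**Every stationary point must reveal the hidden answer.** A protocol need not follow the path. It may return any saddle point or local minimum created by the encoding. We exclude these with a monotone potential and a penalty that makes the two parties' functions reproduce it exactly.

## 6 Future Work

Our bounds treat $L/\mu$ as a constant and do not determine the dependence on it. Theorem 2 does not cover constant $d_x$, and on well-connected graphs it bounds the traffic across a cut without determining the load of a single link. Finally, Algorithm 1 stores a $d_y\times d_x$ matrix when $q=1$. We do not know whether optimal communication is possible with $\widetilde O(d_x+d_y)$ memory.

## 7 Conclusion

We determined the bottleneck communication complexity of heterogeneous decentralized bilevel optimization in $d_x$, $d_y$ and $\epsilon$, up to logarithmic factors. When the upper level is small, exchanging the lower-level variable at every step is polynomially suboptimal. Occasional Jacobian exchange closes this gap, and no protocol improves on it by more than logarithmic factors.

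## A Useful Lemmas

**Lemma 1.** Under Assumptions 1–3, the maps $y^*,Dy^*,\dots,D^py^*$, $z^*$ and $\nabla F$ are $C$-Lipschitz, and $\|z^*\|\le L/\mu$.

*Proof.* The matrix $(\nabla^2_{22}g)^{-1}$ is bounded and Lipschitz. The term $P_i$ is a polynomial in $Dy^*,\dots,D^{i-1}y^*$ whose coefficients $D^j\nabla_2g$, $1\le j\le i$, are bounded and Lipschitz. Induction in Eq. (4.2) shows that $D^iy^*$ is bounded and Lipschitz for $1\le i\le p$. The rest follows from $z^*=(\nabla_{22}^2g)^{-1}\nabla_2f$ and $\nabla F=\nabla_1f+(Dy^*)^\top\nabla_2f$. ∎

**Lemma 2.** Suppose that the workers hold vectors in $\mathbb R^n$ whose average has entries bounded by a known $U\ge1$. They can obtain a common approximation of the average, with Euclidean error at most $\eta\le1$, using $O(n\log(2KnU/\eta))$ bits per link and $O(\log(2K)/\sqrt{1-\lambda})$ rounds.

*Proof.* Each worker divides its vector by $K$ and rounds the entries to integer multiples of $\varrho=\eta/(Kn)$. The integers are added up a breadth-first tree modulo $2\lceil U/\varrho\rceil+2K+1$. The bound on the average lets the root recover their sum, which it broadcasts. As in [24], modular arithmetic avoids any bound on the individual vectors.

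This takes at most twice the diameter in rounds. A rescaled Chebyshev polynomial $Q$ of degree $O(\log(2K)/\sqrt{1-\lambda})$ satisfies $\|Q(E)-\mathbf 1\mathbf 1^\top/K\|<1/K$. All entries of $Q(E)$ are then positive, so its degree bounds the diameter. ∎

**Lemma 3** ([20, Theorem 1.2], for the inner-product gadget). There is an absolute constant $c_0$ with the following property. Let $\mathcal S$ be a search problem on $n\ge2$ bits whose randomized query complexity with error $1/2$ is $R$. Let $b\ge c_0\log n$. Give Alice and Bob one $b$-bit string each for every input bit, that bit being the inner product of the two strings modulo 2. Then every public-coin protocol that solves $\mathcal S$ with error $2/5$ uses $\Omega((R-O(1))b)$ bits.

**Lemma 4.** Let $\Phi(u)$, $v^*(u)$ and $\widetilde\Psi(u,v)$ be continuously differentiable, with $\|Dv^*\|\le P$ and $\|\nabla_v\widetilde\Psi\|\le P$. Suppose that $\widetilde\Psi(u,v)=\Phi(u)$ whenever $\|v-v^*(u)\|\le\rho$, where $0<\rho\le1$. Set
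$$H(u,v)=\frac{2(P+1)}\rho\Big(\sqrt{1+\|v-v^*(u)\|^2}-1\Big),\qquad \bar F=\widetilde\Psi+H.$$
If $\|\nabla\bar F(u,v)\|<1$, then $\|\nabla\Phi(u)\|\le(1+P)\|\nabla\bar F(u,v)\|$.

*Proof.* If $\|v-v^*(u)\|\ge\rho$, then $\|\nabla_vH\|\ge P+1$, so $\|\nabla_v\bar F\|\ge1$. Otherwise $\bar F=\Phi+H$ near $(u,v)$. Since $H$ depends only on $v-v^*(u)$, we get $\nabla\Phi=\nabla_u\bar F+(Dv^*)^\top\nabla_v\bar F$. ∎

## B Proof Sketch

For Theorem 1, we bound the tracking errors from the highest derivative downward and insert them into Eq. (4.1). For Theorem 3, we estimate the three fields recursively along the path of the algorithm.

The proof of Theorem 2 has four steps.

1. Build a potential from a sequence of secret passwords, such that every near-stationary point reveals the last one.
2. Store the passwords in a table, and encrypt some of them with keys that are expensive to read.
3. Divide the potential between two parties, so that Bob evaluates it from messages supplied by Alice.
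4. Deliver the long messages through $x$, which gives the first term of $\mathcal C_p$, or through $y^*(x)$, which gives the second.

## C Proof of Theorem 1

Write $\delta=\sqrt\epsilon$. We first show that
$$n_i\eta\le1\quad(0\le i\le q),\qquad \prod_{i=0}^q(n_i\eta)\le\eta.\tag{C.1}$$
Both statements are immediate for $q=0$. For $q\ge1$, the inequality $s_q(\delta)\ge s_{q-1}(\delta)$ gives $d_x^{q/2}\le\delta^{-1/(q+1)}$. Hence $n_q\eta\le\delta^{1/(q+1)}d_x^{q/2}\le1$. Also $\prod_in_i\le s_q(\delta)^{q+1}d_x^{q(q+1)/2}=\delta^{-q}$, and $\eta\le\delta$.

**Lemma 5.** In Step 3 of every iteration,
$$\|Y^0-y^*(x_t)\|\le C\eta,\qquad\|Y^1-Dy^*(x_t)\|\le C/s,\qquad\|z-z^*(x_t)\|\le Cs\eta,$$
where $C$ does not depend on the small constant in $\eta$.

*Proof.* We use induction on $t$. Each inner update in Steps 1 and 2 is a $(1-\mu/L)$-contraction, perturbed by at most $\eta/L$. Each inner loop starts at a bounded distance from its fixed point. For $Y^0$, this distance is at most $\max\{\Delta,C\eta\}\le\Delta+1$. Thus each loop ends within $O(\eta)$ of its fixed point.

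When $Y^i$ is refreshed, so are all lower orders, because $n_j\mid n_i$ for $j<i$. The fixed points are Lipschitz in the previously refreshed variables, since those of positive order are bounded. Every freshly computed variable therefore has error $O(\eta)$. The bound on $z$ now follows from Lemma 1, because $x$ moves by at most $s\eta$ between refreshes.

Let $e_i(t)=\|Y^i-D^iy^*(x_t)\|$. Between refreshes, Lemma 1 and Taylor's theorem give
$$e_q(t+1)\le e_q(t)+C\eta,\qquad e_i(t+1)\le e_i(t)+\eta e_{i+1}(t)+C\eta^2\quad(i<q).$$
Put $\rho_i=\eta/\prod_{j<i}(n_j\eta)$. Then $\rho_i=n_i\eta\rho_{i+1}$. By Eq. (C.1), $\rho_i\ge\eta$ and $\rho_{q+1}\ge1$.

Proceed downward from $i=q$. The error $e_i$ grows by at most $C\eta\rho_{i+1}$ per step, for at most $n_i$ steps. Hence $e_i\le C\rho_i$. Finally, $\rho_0=\eta$ and $\rho_1=1/s$. If $q=0$, then $s=1$ and $Y^1=0$, and the middle bound follows from Lemma 1. ∎

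*Proof of Theorem 1.* Since $Y^1$ and $z$ are bounded, the estimator in Step 3 is $C$-Lipschitz in $y$. Eq. (4.1) and Lemma 5 yield
$$\|u_t-\nabla F(x_t)\|\le\eta+C\eta+L\cdot\frac Cs\cdot Cs\eta\le C\eta.$$
Smoothness gives $F(x_{t+1})\le F(x_t)-\eta\|u_t\|+C\eta^2$. Summing over $t$ shows that
$$\min_t\|u_t\|\le\frac{\Delta}{\eta T}+C\eta\le C\eta.$$
Thus $\|\nabla F(\hat x)\|\le C\eta\le\sqrt\epsilon$ when $c$ is small.

The averages in Steps 1 and 2 have norm $O(1)$. Those in Step 3 have norm $O(1/\eta)$, because $\|\nabla F(0)\|^2\le C\Delta$ and $\|x_t\|\le T\eta$. So Lemma 2 applies at every call, with $\widetilde O(1)$ bits per entry. Since $n_i\le T$, the total number of entries averaged is
$$O\Big(Td_x+I\sum_{i=0}^q\frac T{n_i}\,d_yd_x^i\Big)=\widetilde O\big(T(d_x+d_y/s)\big)=\widetilde O(\mathcal C_p).$$
There are $O(TI)$ calls to $\mathrm{Avg}$, which gives the round bound. ∎

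## D Proof of Theorem 2

In this appendix, let $\delta=\sqrt\epsilon\,\Lambda^{C_1}$, where $C_1$ is chosen at the end. The constant $C_0$ is chosen after $C_1$, so $\delta$ is smaller than any constant we need. Let $N=2^h$ be the largest power of two not exceeding $\delta^{-2}$, and let $\ell=\lceil\Lambda\rceil+2$. Note that $h\le\Lambda$. We write $\mathrm{poly}(\Lambda)$ for a bound $C\Lambda^C$ that does not depend on $C_0$ or $C_1$.

Fix a smooth nondecreasing $\psi$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. We use the following functions built from it.

- $S(t)=\int_{-\infty}^t(\psi(a+1)-\psi(a))\,da$. It rises from 0 to 1 on $[0,2]$ and satisfies $\sum_{n\in\mathbb Z}S'(t-n)=1$.
- $\chi(t)=\psi(t+2)\psi(7-t)$. It equals 1 on $[0,5]$ and vanishes outside $(-1,6)$.
- $\bar\chi(t)=\psi(t+3)\psi(8-t)$. It equals 1 on $[-1,6]$ and vanishes outside $(-2,7)$.
- $\omega(t)=\psi(4t+1)\psi(5-4t)$. It equals 1 on $[1/4,3/4]$ and vanishes outside $(0,1)$.
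- $W$ is the even function with $W(0)=0$ and $W'(t)=\psi(t-1)$ for $t\ge0$.

### D.1 Step 1: A Potential That Reveals the Last Password

Let $\pi_1,\dots,\pi_N\in\{\pm1\}^\ell$ be *passwords*, with $\pi_1$ fixed and public. The potential has a clock variable $\tau\in\mathbb R$.

A *node* is a pair $v=(j,n)$ with level $0\le j\le h$ and index $1\le n\le N/2^j$. Its scale, endpoint and local time are
$$r_v=2^j,\qquad e(v)=n2^j,\qquad\tau_v=\tau/2^j-n.$$
Nodes of level 0 are *leaves*. For $j\ge1$, the children of $v$ are $v'=(j-1,2n-1)$ and $v''=(j-1,2n)$. The *window* of $v$ is $\{\tau:-2<\tau_v<7\}$, and its *slot* is $(j,n\bmod10)$. Nodes in the same slot have disjoint windows.

Each slot has a register in $\mathbb R^\ell$, and the variable $w$ collects all registers. Let $w_v$ be the register of the slot of $v$, divided by $r_v$. For $\pi\in\{\pm1\}^\ell$, put
$$o_v^\pi=\prod_{l=1}^\ell\psi(\pi_lw_{v,l}),\qquad\phi_v^\pi=r_v\sum_{l=1}^\ell\big(1+\tanh(\pi_lw_{v,l})\big).$$
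We omit the superscript when $\pi=\pi_{e(v)}$. Define also
$$R_v(\tau)=2r_v\Big[S(\tau_v)-S\Big(\frac{\tau_v-\mathbf 1\{n\text{ odd}\}}2\Big)\Big].$$
This function is nonnegative and vanishes unless $\tau_v\in[0,5]$. The argument of the second $S$ is the local time of the parent of $v$.

Write $u\to v$ if the windows of $u$ and $v$ intersect and one of the following holds:

- their levels differ by at most one, and $e(v)\le e(u)$;
- $u=(0,n)$ and $v=(0,n+1)$.

In particular, $u\to u$. Each node has $O(1)$ outgoing arrows.

With $\gamma=c/(\ell(h+1))$ for a small absolute constant $c$, define
$$\Phi(\tau,w)=\Phi_0-\sum_uo_u\Big[R_u(\tau)+\gamma\chi(\tau_u)\sum_{v:\,u\to v}\chi(\tau_v)\phi_v\Big],\tag{D.1}$$
$$\Phi_0=\tau+2\sum_{n\le0}\big(1-S(\tau-n)\big)+\sum_{j=0}^h\ \sum_{a}2^jW(a/2^j)-\gamma\chi(\tau-1)\phi_{(0,1)}.$$
In the double sum, $a$ runs over the coordinates of the level-$j$ registers. The function $\Phi_0$ is public. Its first two terms together have slope $-1$ for $\tau\le1$ and equal $\tau$ for $\tau\ge2$. Hence $\Phi_0\ge-C$ and $\Phi_0(0)\le C$.

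**Lemma 6.** Let $\beta=1/(4(h+1))$ and $\vartheta=\gamma\beta/200$. If $\|\nabla\Phi(\tau,w)\|\le\vartheta$, then $\operatorname{sign}w_{(0,N)}=\pi_N$.

*Proof.* Call a node *alive* if $\tau_v\in[0,5]$, and *lit* if it is alive and $o_v\ge\beta$. We first prove a propagation rule:
$$u\text{ lit},\quad v\text{ alive},\quad u\to v\quad\Longrightarrow\quad o_v=1.\tag{D.2}$$

Suppose instead that $a=(\pi_{e(v)})_l\,w_{v,l}<2$ for some $l$. Differentiate $\Phi$ along the unit coordinate direction that increases $a$. At time $\tau$, no other node uses this register. Apart from the $W$ term, every term that depends on $a$ is minus a product of nonnegative factors that are nondecreasing in $a$. Keeping only the $W$ term and the arrow $u\to v$, the derivative is at most
$$W'(a)-\gamma\beta\tanh'(a).$$
For $a\le-3$, this is at most $-1$. For $-3<a<2$, it is less than $-\vartheta$, because $W'(a)\le0$ and $\tanh'(a)>1/200$. Both cases contradict the hypothesis, which proves Eq. (D.2). The same argument, using the last term of $\Phi_0$, gives $o_{(0,1)}=1$ whenever $(0,1)$ is alive.

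Now consider the clock. Extend the notation by $o_{(0,n)}=1$ for $n\le0$, and $o_{(j,n)}=0$ when $n2^j>N$. The terms of $\Phi$ without $\gamma$ have $\tau$-derivative
$$\Sigma=1-2\sum_{n\in\mathbb Z}S'(\tau-n)\,o_{(0,n)}+\sum_{v=(j,n):\ j,n\ge1}S'(\tau_v)\,(o_{v'}+o_{v''}-2o_v).$$
At most $C(h+1)$ terms with $\gamma$ are active, and each has $\tau$-derivative at most $C\gamma\ell$ in absolute value. For small $c$ they contribute at most $1/4$. Therefore $|\Sigma|<1/2$.

If $v$ is a node of positive level with $S'(\tau_v)>0$, then $v$ and both its children are alive. Let $t=\lfloor\tau\rfloor$. Only $n=t-1$ and $n=t$ contribute to the first sum. We exclude three cases.

*Case 1: $\tau<2$.* The second sum vanishes, and every contributing $o_{(0,n)}$ equals 1. So $\Sigma=-1$.

*Case 2: $\tau\ge2$, and neither $(0,t-1)$ nor $(0,t)$ is a lit node.* The first sum is at most $\beta$. Consider a contributing term of the second sum. If $v$ is lit, Eq. (D.2) gives $o_{v'}=o_{v''}=1$, so its bracket is nonnegative. Otherwise its bracket is at least $-2\beta$. The weights $S'(\tau_v)$ sum to at most 1 on each level, and levels above $h$ contribute nonnegatively. Thus $\Sigma\ge1-2\beta(h+1)=1/2$.

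*Case 3: $2\le t<N$, and one of these two leaves is lit.* By Eq. (D.2), $o_{(0,t)}=1$. On level $j$, the alive node with the largest endpoint is $(j,\lfloor\tau/2^j\rfloor)$, provided any node there is alive. It has arrows to all alive nodes on levels $j$ and $j+1$. By induction on $j$, every alive node has $o_v=1$. Since $\tau<N$, every contributing $v$ is a node. Hence $\Sigma=-1$.

The remaining possibility is that $t\ge N$ and one of the two leaves is lit. That leaf is either $(0,N)$, or $(0,N-1)$ with $t=N$. In both cases Eq. (D.2) gives $o_{(0,N)}=1$. ∎

### D.2 Step 2: A Table That Is Expensive to Read

We identify bits with signs and write $\odot$ for the coordinatewise product. Choose $G\ge1$ indices in $\{1,\dots,N-1\}$, called *gates*, and an integer $1\le M\le d_xd_y$. Each gate $n$ has $M$ *shares* in $\{\pm1\}^\ell$. Their product is the *key* $\kappa_n$.

A *valid table* consists of all shares, together with one record of $O(\ell)$ bits for each node $u$ and each $\pi\in\{\pm1\}^\ell$:

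- If $\pi\ne\pi_{e(u)}$, the record is zero.
- If $\pi=\pi_{e(u)}$, the record is a flag 1 followed by the passwords $\pi_{e(v)}$ for all $u\to v$. When $u=(0,n)$ for a gate $n$, the password $\pi_{n+1}$ is stored as $\pi_{n+1}\odot\kappa_n$.

The search problem is to output $\pi_N$. On invalid tables, any output is accepted.

**Lemma 7.** This problem has randomized query complexity at least $GM$ for error $1/2$.

*Proof.* Draw $\pi_2,\dots,\pi_N$ and all shares independently and uniformly. Consider a deterministic algorithm with fewer than $GM$ queries, and let each query return a whole record or share. Treat its output $\hat\pi$ as one more query, to the record $((0,N),\hat\pi)$.

At any time, let $n^*$ be the first gate with an unread share. It exists and never decreases. Call a query *lucky* if it asks for $(u,\pi_{e(u)})$ with $e(u)>n^*$. A correct output is lucky.

Consider a modified run that answers zero to every record query with $e(u)>n^*$. It agrees with the real run until the first lucky query. Fix any transcript of the modified run and any $e>n^*$. Multiply $\pi_e$ by an arbitrary sign vector. If $e=n^*+1$, also multiply an unread share of gate $n^*$ by the same vector. This operation preserves the distribution and the transcript. So $\pi_e$ is uniform given the transcript, and the next query is lucky with probability at most $2^{-\ell}$.

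The success probability is therefore at most $GM2^{-\ell}\le Nd_xd_y2^{-\ell}\le1/16$. Averaging over the coins extends this to randomized algorithms. ∎

The table has at most $2^{C\Lambda}$ bits. We may thus apply Lemma 3 with $b=\lceil C\Lambda\rceil$, chosen independently of $G$ and $M$. Let $\mathsf a(u,\pi)$ and $\mathsf b(u,\pi)$ be Alice's and Bob's strings for a record. They have a common length $\ell'=O(\ell b)$. Let $\mathsf a_n$ and $\mathsf b_n$ be their strings for all shares of gate $n$, of length $M\ell b$.

Given a dimension $d$, to be specified in Step 4, take $M=\lfloor d/(10\ell b)\rfloor$. We will have $d\ge\lfloor d_x/2\rfloor$, so $M$ is large. By Lemmas 3 and 7, finding $\pi_N$ with error $2/5$ requires
$$\Omega(GMb)=\Omega(Gd/\ell)\quad\text{bits}.\tag{D.3}$$

### D.3 Step 3: Dividing the Potential Between the Parties

**Short messages.** Give each slot a second register in $\mathbb R^{\ell'}$, and collect these in a variable $\mathsf m$. Let $\mathsf m_u$ be the register of the slot of $u$, divided by $r_u$. Alice's target $\mathsf m^*(\tau,w)$ has, in each slot, the value
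$$\sum_{u\text{ in the slot}}\ \sum_\pi3r_u\,\bar\chi(\tau_u)\prod_{l=1}^\ell\psi(\pi_lw_{u,l}+1)\ \mathsf a(u,\pi).$$
Bob tests for a string $\mathsf s\in\{\pm1\}^{\ell'}$ with $\mathrm{rd}_{\mathsf s}(\mathsf m_u)=\prod_l\psi(\mathsf s_l\mathsf m_{u,l})$.

**Long messages.** Since $M\ell b\le d/10$, the Gilbert–Varshamov bound provides a code $\mathrm{Enc}:\{0,1\}^{M\ell b}\to\{\pm1\}^d$ with Hamming distance at least $d/4$. From the shared coins, draw independent uniform masks $\varsigma_n\in\{\pm1\}^d$, and put
$$\mathbf c_n(\mathsf t)=\varsigma_n\odot\mathrm{Enc}(\mathsf t)/\sqrt d.$$
For fixed $n$, these are unit vectors at mutual distance at least 1. Bob tests $\bar y\in\mathbb R^d$ with
$$\mathrm{rd}_{n,\mathsf t}(\bar y)=1-\psi\big(16\|\bar y-\mathbf c_n(\mathsf t)\|^2\big).$$
This equals 1 within distance $1/4$ of the codeword. Different strings $\mathsf t$ give disjoint supports.

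**Bob's function.** Suppose that Alice's string for the record $(u,\pi)$ were $\mathsf s$. If $u=(0,n)$ for a gate $n$, suppose also that her share string were $\mathsf t$. Bob could then compute the record and the key from his own input. Let $\Theta_{u,\pi,\mathsf s,\mathsf t}(\tau,w)$ be zero if the resulting flag is 0. Otherwise, let it be the square bracket in Eq. (D.1), evaluated with the resulting decrypted passwords. Define
$$\Psi(\tau,w,\mathsf m,\bar y)=\Phi_0-\sum_u\sum_{\pi,\mathsf s,\mathsf t}o_u^\pi\ \mathrm{rd}_{\mathsf s}(\mathsf m_u)\ \mathrm{rd}_{n,\mathsf t}(\bar y)\ \Theta_{u,\pi,\mathsf s,\mathsf t}.$$
The index $\mathsf t$ and its factor are omitted unless $u$ is the leaf of a gate. The function $\Psi$ does not depend on Alice's input.

**Lemma 8.**

(a) For all inputs, the first and second derivatives of $\Psi$ and $\mathsf m^*$ have norm at most $\mathrm{poly}(\Lambda)$. Moreover, $\Psi\ge-CN$, $\Psi(0)\le C$ and $\mathsf m^*(0)=0$.

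(b) Suppose that the table is valid and $\|\mathsf m-\mathsf m^*(\tau,w)\|\le1$. Suppose also that $\|\bar y-\mathbf c_n(\mathsf a_n)\|\le1/4$ for every gate $n$ with $|\tau-n|\le8$. Then $\Psi(\tau,w,\mathsf m,\bar y)=\Phi(\tau,w)$.

*Proof.* (a) At most ten windows per level contain $\tau$. For each node $u$, at most one summand is nonzero at any point. Each summand is $r_u$ times a function of $(\tau,w,\mathsf m)/r_u$ whose derivatives of order at most two are bounded by $\mathrm{poly}(\Lambda)$. For a gate, $r_u=1$, and there is one more factor, in $\bar y$, with bounded derivatives. The first two derivatives of $\Phi_0$ are also bounded by $\mathrm{poly}(\Lambda)$. Since $r_u\ge1$, the derivative bounds follow.

Next, $0\le\Theta_{u,\pi,\mathsf s,\mathsf t}\le Cr_u$ and $\sum_{j\le h}2^j\le2N$, which gives the bounds on $\Psi$. Finally, $\mathsf m^*(0)=0$ because $\psi(1)=0$.

(b) A summand can be nonzero only if $\tau_u\in[-1,6]$ and $o_u^\pi\ne0$. In that case, the slot of $u$ in $\mathsf m^*$ equals $3r_u\mathsf a(u,\pi)$. Hence $\mathrm{rd}_{\mathsf s}(\mathsf m_u)$ equals 1 for $\mathsf s=\mathsf a(u,\pi)$ and 0 otherwise. Likewise, the test on $\bar y$ selects $\mathsf t=\mathsf a_n$. So Bob's record and key are the true ones. The true flag is 1 exactly when $\pi=\pi_{e(u)}$, and we recover Eq. (D.1). ∎

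### D.4 Step 4: Delivering the Long Messages

**Construction I: through $x$.** Let $d=\lfloor d_x/2\rfloor$. The gates are $n=32i+16$ for $0\le i<N/32$, so $G=N/32$. The vector $\bar y$ is a block of the upper-level variable, with target
$$\bar y^*(\tau)=\sum_{0\le i<N/32}\omega(\tau/32-i)\,\mathbf c_{32i+16}(\mathsf a_{32i+16}).$$
This map has bounded derivatives, vanishes at 0, and equals $\mathbf c_n(\mathsf a_n)$ when $|\tau-n|\le8$. Set
$$v=(\mathsf m,\bar y),\qquad v^*=(\mathsf m^*,\bar y^*),\qquad\widetilde\Psi=\Psi.$$

**Construction II: through $y^*(x)$.** This is needed only when $d_y\ge d_x$, since otherwise the first term of $\mathcal C_p$ dominates. Let $d=d_y$.

Let $s'$ and $D'$ be the smallest powers of two that are at least $s_*(\delta)$ and $1/\delta$, respectively. Let $m$ be the largest power of two not exceeding $d_x/(8p)$. Define periods and their ratios by
$$t_j=32\cdot4^j\min\{s'm^j,D'\}\quad(0\le j\le p),\qquad m_j=t_{j+1}/t_j\in[4,4m]\quad(0\le j<p).$$
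All of these are powers of two, and
$$\sum_{j<p}m_j\le\frac{d_x}2,\qquad t_0\le64s_*(\delta),\qquad t_p\le\frac C\delta\le N,\qquad\prod_{j=0}^pt_j\ge c\,\delta^{-p}.\tag{D.4}$$
To check the last inequality, note that $t_j\ge c\min\{s_*(\delta)d_x^j,1/\delta\}$. Let $q\le p$ be the largest index with $s_*(\delta)d_x^q\le1/\delta$. The first $q+1$ minima have product at least $s_q(\delta)^{q+1}d_x^{q(q+1)/2}=\delta^{-q}$. Each of the remaining $p-q$ minima equals $1/\delta$.

The gates are the numbers
$$n=\frac{t_0}2+\sum_{j<p}i_jt_j+Bt_p,\qquad \frac{m_j}4\le i_j<\frac{3m_j}4,\qquad0\le B<\frac N{t_p},\tag{D.5}$$
with integers $i_j$ and $B$. Their number is $G=2^{-p}N/t_0$.

For each block $B$, Alice forms a multilinear map $\mathcal T_B:\mathbb R^{m_0}\times\dots\times\mathbb R^{m_{p-1}}\to\mathbb R^{d}$. On standard basis vectors, indexed from 0, she sets
$$\mathcal T_B[\mathbf e_{i_0},\dots,\mathbf e_{i_{p-1}}]=\mathbf c_n(\mathsf a_n)$$
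if the indices describe a gate $n$ in Eq. (D.5), and zero otherwise. For $p=1$, this is a matrix whose nonzero columns are her messages.

Add address variables $\nu_j\in\mathbb R^{m_j}$, $0\le j<p$, to the upper level. Their public targets are
$$\nu_j^*(\tau)=t_j\sum_{i\in\mathbb Z}\omega(\tau/t_j-i)\,\mathbf e_{i\bmod m_j}.$$
These maps have bounded first and second derivatives, vanish at 0, and satisfy $\|\nu^*\|\le t_p$. Alice's lower-level solution will be a rescaling of
$$\bar A(\tau,\nu)=\big(1-\psi(\|\nu\|^2/t_p^2)\big)\sum_B\omega(\tau/t_p-B)\ \mathcal T_B\Big[\frac{\nu_0}{t_0},\dots,\frac{\nu_{p-1}}{t_{p-1}}\Big].$$

**Lemma 9.** If $n$ is a gate and $|\tau-n|\le8$, then $\bar A(\tau,\nu^*(\tau))=\mathbf c_n(\mathsf a_n)$. Moreover, for every input of Alice, with probability at least $0.99$ over the masks,
$$\|D^i\bar A\|\le C\delta^{i-1}\quad\text{everywhere, for }1\le i\le p+1.\tag{D.6}$$

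*Proof.* Let $n$ be as in Eq. (D.5). Since $8\le t_0/4$, the fractional part of $\tau/t_0$ lies in $[1/4,3/4]$. The fractional part of $\tau/t_{j+1}$ lies in $[i_j/m_j,(i_j+1)/m_j]\subset[1/4,3/4]$. Hence $\nu_j^*(\tau)=t_j\mathbf e_{i_j}$ and $\omega(\tau/t_p-B)=1$. This proves the first claim.

Now fix Alice's input. The nonzero entries of $\mathcal T_B$ are independent uniform signs divided by $\sqrt d$. For fixed unit vectors $\nu_0,\dots,\nu_{p-1},y$, Hoeffding's inequality gives
$$\Pr\big(|\langle y,\mathcal T_B[\nu_0,\dots,\nu_{p-1}]\rangle|>a\big)\le2e^{-da^2/2}.$$
The norm of $\mathcal T_B$ is at most twice the maximum of this form over a product of $\frac1{2p+2}$-nets of the unit spheres. Since $\sum_jm_j\le d$, this product can be taken to have at most $(4p+5)^{2d}$ points. There are at most $N\le2^d$ blocks. A union bound with a large constant $a$ gives $\max_B\|\mathcal T_B\|\le C$ with probability at least $0.99$.

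On this event, $\bar A$ equals $t_p^p/\prod_{j<p}t_j$ times a function of $(\tau,\nu)/t_p$ whose derivatives up to order $p+1$ are bounded by $C$. By Eq. (D.4),
$$\|D^i\bar A\|\le\frac{Ct_p^{\,p+1-i}}{\prod_{j=0}^pt_j}\le C\delta^{-(p+1-i)}\delta^p=C\delta^{i-1}.\qquad∎$$

For Construction II, set
$$v=(\mathsf m,\nu),\qquad v^*=(\mathsf m^*,\nu^*),\qquad\widetilde\Psi=\Psi(\tau,w,\mathsf m,\bar A(\tau,\nu)).$$
Alice can check Eq. (D.6) alone. She uses one bit to report whether it holds, and the parties stop if it fails.

### D.5 Completing the Proof

**The unscaled objective.** In either construction, let $u=(\tau,w)$. The vector $(u,v)$ has at most $C\Lambda^3+d_x/2\le d_x$ coordinates, and we leave any remaining coordinates unused.

On valid tables, the hypotheses of Lemma 4 hold with $P=\mathrm{poly}(\Lambda)$ and a constant $\rho$. For Construction I, this follows from Lemma 8. For Construction II, it follows from Lemmas 8 and 9, since $\bar A$ is $C$-Lipschitz.

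Let $H$ and $\bar F=\widetilde\Psi+H$ be as in Lemma 4. The function $H$ is known to Alice. It is nonnegative, vanishes at 0, and has a $\mathrm{poly}(\Lambda)$-Lipschitz gradient. For all inputs, $\bar F(0)-\inf\bar F\le CN$. On valid tables, Lemmas 4 and 6 give
$$\|\nabla\bar F(u,v)\|\le\frac{\vartheta}{1+P}\quad\Longrightarrow\quad\operatorname{sign}w_{(0,N)}=\pi_N.\tag{D.7}$$

**The bilevel instance.** Write $x=\delta\cdot(u,v)$. Let $c_1>0$ be a small constant, and let $\alpha>0$ be a scale factor. Set $f_A=\alpha\delta^2H(u,v)$. Define Bob's function $f_B$ and Alice's map $A$ as follows:

- In Construction I, $f_B=\alpha\delta^2\Psi(u,v)$ and $A(x)=0$.
- In Construction II, $f_B=\alpha\delta^2\Psi\big(\tau,w,\mathsf m,y/(c_1\delta)\big)$ and $A(x)=c_1\delta\bar A(\tau,\nu)$.

Let $\mathcal V$ be one side of the cut, and assign
$$\begin{aligned}
k\in\mathcal V:&\quad f^{(k)}=\frac K{|\mathcal V|}f_A,&&g^{(k)}=\frac\mu2\|y\|^2-\frac{\mu K}{|\mathcal V|}\langle y,A(x)\rangle,\\
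k\notin\mathcal V:&\quad f^{(k)}=\frac K{K-|\mathcal V|}f_B,&&g^{(k)}=\frac\mu2\|y\|^2.
\end{aligned}$$
Then $y^*(x)=A(x)$ and $F(x)=\alpha\delta^2\bar F(x/\delta)$.

Assumption 1 is immediate, and both weights $K/|\mathcal V|$ and $K/(K-|\mathcal V|)$ are at most 3. Eq. (D.6) gives $\|D^iA\|\le Cc_1\le1/3$ for $1\le i\le p+1$. Thus Assumption 3 holds with constant $2\mu\le L$. The Hessians of $f_A$ and $f_B$, and the gradient $\nabla_2f_B$, have norm at most $\alpha\,\mathrm{poly}(\Lambda)$. Also $F(0)-\inf F\le C\alpha\delta^2N\le C\alpha$ and $y^*(0)=0$. So Assumptions 2 and 4 hold for some $\alpha=1/\mathrm{poly}(\Lambda)$.

**The reduction.** An $\epsilon$-accuracy solution satisfies
$$\|\nabla\bar F(\hat x/\delta)\|\le\frac{\sqrt\epsilon}{\alpha\delta}=\frac{\Lambda^{-C_1}}\alpha.$$
We now choose $C_1$ so that the right side is at most $\vartheta/(1+P)$. By Eq. (D.7), $\hat x$ then reveals $\pi_N$.

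Alice simulates the workers in $\mathcal V$ and Bob simulates the others. They exchange only the messages that cross the cut. The party that simulates worker 1 announces the password with $\ell$ more bits. The total error is at most $1/3+0.01<2/5$.

By Eq. (D.3), the cut carries $\Omega(Gd/\ell)$ bits, since the extra $\ell+1$ bits are negligible. In Construction I, this is $\Omega(d_x/(\delta^2\ell))$. In Construction II, Eq. (D.4) and $s_*(\delta)\le s_*(\sqrt\epsilon)$ give
$$\Omega\Big(\frac{d_y}{\delta^2\,\ell\,s_*(\sqrt\epsilon)}\Big).$$
Since $\delta^2=\epsilon\Lambda^{2C_1}$, the larger of the two bounds is $\Omega(\mathcal C_p/\Lambda^{C_0})$. ∎

## E Proof of Theorem 3

We use two concentration inequalities.

- Let a Euclidean martingale start at zero, and let the squared almost-sure bounds on its increments sum to $V$. Its norm ever reaches $a$ with probability at most $2e^{-a^2/(2V)}$ [25].
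- The mean of $n$ independent centered $d_1\times d_2$ matrices, each of norm at most $U$, has norm at least $a$ with probability at most $(d_1+d_2)e^{-na^2/(8U^2)}$ [26].

Let $\theta=(x,Y^0,z)$ and $\mathcal G=(\mathcal G_F,\mathcal G_g,\mathcal G_h)$. On the convex set $\|z\|\le L/\mu$, the sample versions of $\mathcal G^{(k)}$ are $C$-Lipschitz and have variance at most $C$. Let $\Lambda_1$ be an integer of order $\log(2d_xd_y/\eta)$, with a sufficiently large constant.

**The estimators.** In Steps 1 and 3, worker $k$ replaces $\mathcal G^{(k)}(\theta)$ by a recursive estimate $v^{(k)}$ of SPIDER type [23]. Each change of $\theta$ is divided into equal *moves* along a segment:

- one move for Step 4;
- $s$ moves for each update in Step 1 when $t>0$;
- $\lceil1/\eta\rceil$ moves for each update in Step 1 when $t=0$.

There are $\widetilde O(T)$ moves in total. For a move from $\theta$ to $\theta'$, worker $k$ draws $B_1=\lceil\Lambda_1/(K\eta)\rceil$ fresh samples. It adds the sample mean of $\mathcal G^{(k)}(\theta')-\mathcal G^{(k)}(\theta)$ to $v^{(k)}$. This needs no communication.

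The estimates are reset at the start and after every $\lceil1/\eta\rceil$ moves. In a reset, the workers use $\mathrm{Avg}$ to form $\Lambda_1$ independent estimates of $\mathcal G(\theta)$. Each uses $B_0=\lceil C/(K\eta^2)\rceil$ samples per worker. By Chebyshev's inequality, each is within $2\eta$ of $\mathcal G(\theta)$ with probability at least $3/4$. All workers set $v^{(k)}$ to the first estimate that is within $4\eta$ of more than half of the estimates, or to zero if there is none. With probability at least $1-e^{-c\Lambda_1}$, the result is within $6\eta$ of $\mathcal G(\theta)$.

If $q=1$, each execution of Step 2 uses one fresh batch of $B_2=\lceil\Lambda_1s^2/K\rceil$ samples per worker for all its inner updates. The averaged sample Hessian and Jacobian are within $1/s$ of the true ones, except with probability $C(d_x+d_y)e^{-c\Lambda_1}$. The sample Hessian always lies between $\mu \mathbf I$ and $L\mathbf I$.

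**Accuracy.** Stop the analysis at the first time that a reset fails, a matrix estimate fails, or the average of the $v^{(k)}$ is more than $7\eta$ from $\mathcal G(\theta)$.

Until then, the proof of Lemma 5 applies. The perturbations in Steps 1 and 3 are still $O(\eta)$. A fresh $Y^1$ now has error $O(1/s)$, which is all that the proof needs when $q=1$. Consequently, Step 4 changes $\theta$ by $O(\eta)$. An update in Step 1 changes it by $O(s\eta)$ when $t>0$, and by $O(1)$ when $t=0$. So every move has length $O(\eta)$.

Each move is determined before its samples are drawn. Between resets, the accumulated error of the averaged estimate is therefore a stopped martingale. It has at most $\lceil1/\eta\rceil KB_1$ increments, each of norm at most $C\eta/(KB_1)$. Hence
$$V\le\frac{C\eta}{KB_1}\le\frac{C\eta^2}{\Lambda_1},$$
and the martingale reaches norm $\eta$ with probability at most $2e^{-c\Lambda_1}$. By a union bound, the analysis is stopped with probability at most $\eta^4$.

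If it is not stopped, the proof of Theorem 1 gives $\|\nabla F(\hat x)\|\le C\eta$. In every case $\|\hat x\|\le T\eta$, so $\|\nabla F(\hat x)\|\le C/\eta$. Thus $\mathbb E\|\nabla F(\hat x)\|^2\le C\eta^2\le\epsilon$.

**Costs.** The resets add $\widetilde O(T\eta)$ calls to $\mathrm{Avg}$ and $\widetilde O(T\eta(d_x+d_y))$ bits per link. Since $\eta\le1/s$, this stays within the bounds of Theorem 1. Each execution of Step 2 uses $\widetilde O(d_xB_2)$ oracle calls per worker, and there are $O(T/(sd_x))$ executions. The total number of oracle calls per worker is
$$\widetilde O\Big(TB_1+T\eta B_0+\frac{TB_2}s\Big)=\widetilde O\Big(T+\frac T{K\eta}\Big)=\widetilde O\Big(\frac1\epsilon+\frac1{K\epsilon^{3/2}}\Big).\qquad∎$$
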